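# Separating signal from noise in high-dimensional heteroscedastic linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear model with $N$ observations and $n$ Gaussian predictors, in which the error variance is an unknown function $g$ of the mean. The design covariance is also unknown. Our first goal is to estimate the signal strength, the noise level, and the loss of estimators such as the Lasso. With homoscedastic errors and no sparsity, signal and noise are known to be inseparable once $n$ exceeds $N$ by a polynomial factor. We show that every nonconstant $g$ separates them, through an exact identity between the variance and the skewness of the residuals. Our second goal is to find the minimax rate. If one of the first $k$ Hermite coefficients of $g$ is bounded away from zero, this rate is $\min\{1,N^{-1/2}(1+n/N)^{k/2}\}$. Consistent estimation over this class is therefore possible exactly when $N\gg n^{k/(k+1)}$. For $s$-sparse regression vectors, the rate is $N^{-1/2}$ throughout the range $s\log n\lesssim N$.

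## 1 Introduction

The residuals of a high-dimensional regression contain both noise and signal that the fit has missed. Telling the two apart is necessary for estimating heritability, for assessing the accuracy of the Lasso, and for deciding whether more data would improve prediction. In the homoscedastic Gaussian model this is hard, because many small omitted coefficients act like additional noise. Heteroscedasticity is usually treated as a further complication. We show that it makes the problem easier when the variance depends on the mean, even if the form of that dependence is unknown.

**Problem setup.** We observe $N$ independent pairs $(X_i,y_i)\in\mathbb R^n\times\mathbb R$ with

$$y_i=X_i^T\beta^*+\varepsilon_i,\qquad \mathbb E(\varepsilon_i^2\mid X_i)=g(X_i^T\beta^*),\qquad X_i\sim N(0,\Sigma).\tag{1}$$

This is the conditional heteroscedastic model of Wang and Loh [22], in the form taken by all of their examples. It includes the log-linear variance of Bickel [2] and the Poisson-like variance of Jia et al. [13]. Wang and Loh bound the error of the Lasso in this model, and use a known $g$ for inference on single coefficients. Here $\beta^*$, $\Sigma$, and $g$ are all unknown. Our targets are the signal strength and the noise level,

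$$\tau^2=\beta^{*T}\Sigma\beta^*,\qquad \sigma^2=\mathbb E\,\varepsilon_i^2 .$$

The homoscedastic problem is well studied. For known $\Sigma$, the optimal rate without sparsity is $N^{-1/2}+\sqrt n/N$ [7, 21]. For unknown $\Sigma$, Verzelen and Gassiat [21] showed that consistent estimation is impossible when $n\gg N^{1+a}$ for some $a>0$, even with a bounded condition number. Kong and Valiant [14] showed that the sample size needed for a fixed accuracy is a power of $n$ whose exponent tends to one as the accuracy improves. For $s$-sparse $\beta^*$ with $s\lesssim\min\{n^{1/2-a},N/\log n\}$, the optimal rate for $\tau^2$ is $N^{-1/2}+s\log n/N$ [5]. In that range, the loss of the Lasso cannot be estimated at a better minimax rate than by reporting zero [4].

**Our contributions.** We ask two questions about model (1).

(a) *Can heteroscedasticity of unknown form distinguish missed signal from noise?* Residual variances alone do not show how, since missed signal adds a constant that an unknown $g$ can absorb.

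(b) *If it can, how many observations are needed?*

Our answers are as follows.

(a) It can, for every nonconstant $g$. Missed signal moves the residual and the error variance together, and so it makes the residuals skewed. Proposition 1 turns this into an identity. Theorem 1 gives an estimator with an observable error bound, which remains valid when $g$ is constant.

(b) Suppose that one of the first $k$ Hermite coefficients of $g$ is bounded away from zero. Theorems 2 and 3 show that the minimax rate for $\tau^2$ and $\sigma^2$ is

$$r_k(N,n)=\min\left\{1,\ \frac1{\sqrt N}\Big(1+\frac nN\Big)^{k/2}\right\}.\tag{2}$$

The bounds match up to constants for all $N$ and $n$, and the estimator runs in polynomial time. Thus root-$N$ estimation needs neither sparsity nor knowledge of $\Sigma$ when $n/N$ is bounded. For $k=1$, the rate equals the homoscedastic rate with *known* $\Sigma$. Under sparsity, the term $s\log n/N$ disappears.

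**Related work.** Other methods for the dense problem include [6, 12], which need a known covariance when $n>N$. Dobriban et al. [8] and Hu and Li [11] allow heteroscedastic errors when estimating signal-to-noise ratios, but treat them as a nuisance.

The closest ideas on identification come from measurement error models. Ratios of higher cumulants go back to Geary [10]. Reiersøl [17] and Schennach and Hu [18] showed that non-identification is exceptional in such models. Lewbel [15] used heteroscedasticity for identification, and Wang [23] estimated parametric nonlinear models with Berkson errors from conditional moments. Our index $k$ is the analogue for $g$ of the information exponent of a link function [1]. To our knowledge, neither the use of an unknown variance function for this problem nor the rate (2) has appeared before.

Our lower bound uses two fuzzy hypotheses [19], spectral moment matching as in [14, 21], and the elimination of randomization [9]. It also requires a bound on the distance between two non-Gaussian mixtures with dependent coordinates, which is Lemma 2.

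**Notation.** Let $\|b\|_\Sigma^2=b^T\Sigma b$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The density of $N(0,\nu)$ is $\varphi_\nu$, and TV is total variation distance. Hermite polynomials are defined by $e^{ax-a^2/2}=\sum_jH_j(x)a^j/j!$. The constants $c,C>0$ may change between occurrences and never depend on $(s,N,n)$.

## 2 Identification under heteroscedasticity

Fix $M\ge4$, an integer $k\ge1$, and $\kappa>0$. For a generic observation, write $T=X^T\beta^*$ and

$$\gamma_j=\mathbb E\big[g(T)H_j(T/\tau)\big].$$

**Assumption 1.** The design is $N(0,\Sigma)$. The eigenvalues of $\Sigma$ and the number $\tau^2$ lie in $[1/M,M]$.

**Assumption 2.** For some measurable $g\ge0$,

$$\mathbb E(\varepsilon\mid X)=\mathbb E(\varepsilon^3\mid X)=0,\qquad \mathbb E(\varepsilon^2\mid X)=g(T),\qquad \mathbb E\,\varepsilon^8\le M^8 .$$

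**Assumption 3.** We have $\gamma_1^2+\dots+\gamma_k^2\ge\kappa^2$.

Assumption 2 covers the conditionally normal errors of [22], and allows $g$ to be discontinuous or to vanish. The Hermite polynomials are complete. Hence any $g$ that is not almost everywhere constant satisfies Assumption 3 for some $k$ and $\kappa$.

Take any nonzero $b\in\mathbb R^n$, and define

$$Z=\frac{X^Tb}{\|b\|_\Sigma},\qquad \mu=\mathbb E[Zy],\qquad \rho=\frac\mu\tau,\qquad v^2=\tau^2-\mu^2,\qquad e=y-\mu Z .$$

Here $\rho$ is the correlation between the fitted and true means, $e$ is the residual, and $v^2$ is the variance of the missed signal.

**Proposition 1.** *Under Assumptions 1 and 2, put $A_j=\mathbb E[e^2H_j(Z)]$ and $B_j=\mathbb E[e^3H_{j-1}(Z)]$. For every $j\ge1$,*

$$A_j=\rho^j\gamma_j\qquad\text{and}\qquad \mu B_j=3v^2A_j.\tag{3}$$

If $\rho\ne0$ and $g$ is nonconstant, the law of $(Z,y)$ therefore determines $\tau^2$. With homoscedastic normal errors, that law depends only on $\mu$ and $\tau^2+\sigma^2$.

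Our estimator solves the empirical version of (3). We take $N=2m$, discarding an observation if necessary.

---

**Algorithm 1** Estimating the signal strength and the noise level

**Input:** The $N$ observations and the integer $k$. **Output:** $\hat\tau^2$, $\hat\sigma^2$, and $\hat A$.

1. Compute a preliminary vector $b$ from the first $m$ observations.
2. Let $\mathbb P_m$ denote the average over the other $m$ observations. Set
$$\hat Z_i=\frac{X_i^Tb}{\{\mathbb P_m(X^Tb)^2\}^{1/2}},\qquad \hat\mu=\mathbb P_m[\hat Zy],\qquad \hat e_i=y_i-\hat\mu\hat Z_i .$$
3. For $1\le j\le k$, set $\hat A_j=\mathbb P_m[\hat e^2H_j(\hat Z)]$ and $\hat B_j=\mathbb P_m[\hat e^3H_{j-1}(\hat Z)]$.
4. Let $\hat\tau^2$ be the projection of
$$\hat\mu^2+\frac{\hat\mu\,\hat A^T\hat B}{3\|\hat A\|^2}$$
onto $[0,\mathbb P_my^2]$, and let $\hat\sigma^2=\mathbb P_my^2-\hat\tau^2$.

If $b=0$, set $\hat A=0$. If $\hat A=0$, set $\hat\tau^2=0$.

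---

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There is $C=C(k,M)$ with the following property. Let $\delta\in(0,1)$ and $N\ge C/\delta$. Conditionally on the first half of the sample, with probability at least $1-\delta$,*

$$|\hat\tau^2-\tau^2|+|\hat\sigma^2-\sigma^2|\le C\min\left\{1,\frac1{\|\hat A\|\sqrt{\delta N}}\right\},\qquad \|\hat A-A\|\le\frac C{\sqrt{\delta N}}.\tag{4}$$

*Here $A=(\rho^j\gamma_j)_{j\le k}$, with $\rho=0$ if $b=0$.*

Both results are proved in Section 6.1.

**Remark 1.** The first bound in (4) is observable and does not use Assumption 3. It gives confidence intervals that are valid for every $g$ and short when the data reveal heteroscedasticity. The vector $b$ need not be a consistent estimator. Under Assumption 3, it is enough that $\sqrt N|\rho|^k\to\infty$.

## 3 Minimax rates under heteroscedasticity

We now run Algorithm 1 with two preliminary vectors,

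$$b^{(1)}=\frac1m\sum_{i=1}^my_iX_i,\qquad b^{(2)}\in\operatorname*{argmin}_\beta\left\{\frac1{2m}\sum_{i=1}^m(y_i-X_i^T\beta)^2+9M\sqrt{\frac{\log n}m}\,\|\beta\|_1\right\},$$

and keep the output with the larger $\|\hat A\|$.

**Theorem 2.** *Suppose Assumptions 1–3 hold. For each $\delta\in(0,1)$, there is $C=C(k,M,\kappa,\delta)$ such that the following statements hold.*

*(a) With probability at least $1-\delta$,*
$$|\hat\tau^2-\tau^2|+|\hat\sigma^2-\sigma^2|\le C\,r_k(N,n).$$

*(b) Suppose also that the errors are conditionally normal, $1/M\le g\le M$, $\|\beta^*\|_0\le s$, and $N\ge Cs\log n$. Then the bound improves to $C/\sqrt N$.*

No estimator has a better rate.

**Theorem 3.** *For every $k\ge1$, there are $c,\kappa_0>0$ depending only on $k$ such that, for $\kappa\le\kappa_0$ and all $N,n\ge1$,*

$$\inf_{\tilde\tau^2}\ \sup\ \mathbb P\big(|\tilde\tau^2-\tau^2|\ge c\,r_k(N,n)\big)\ge\frac13 .$$

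*The supremum is over models satisfying Assumptions 1–3. It may be restricted to conditionally normal errors, $1\le g\le4$, and $I/2\preceq\Sigma\preceq I$. The same bound holds for $\sigma^2$. Over $1$-sparse vectors, both bounds hold with $N^{-1/2}$ in place of $r_k$.*

Sections 6.2 and 6.3 give the proofs. An estimate of the noise level also yields an estimate of loss.

**Corollary 1.** *Let $\hat\beta$ be any estimator computed from the first half of the sample. Put*

$$\mathcal L=\|\hat\beta-\beta^*\|_\Sigma^2,\qquad \hat{\mathcal L}=\mathbb P_m(y-X^T\hat\beta)^2-\hat\sigma^2 .$$

*(a) Under Assumptions 1 and 2, there is $C=C(k,M)$ such that, for $N\ge C/\delta$, the ball*

$$\left\{\beta:\ \|\beta-\hat\beta\|_\Sigma^2\le2\hat{\mathcal L}+\frac C{\|\hat A\|\sqrt{\delta N}}\right\}$$

*contains $\beta^*$ with probability at least $1-\delta$.*

*(b) In the setting of Theorem 2(b), let $\hat\beta=b^{(2)}$ and $N,n\to\infty$. Then $\hat{\mathcal L}-\mathcal L=O_{\mathbb P}(N^{-1/2})$, and the ball has radius $O_{\mathbb P}(\sqrt{s\log n/N}+N^{-1/4})$.*

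**Remark 2.** Nickl and van de Geer [16] obtained this radius, by the same kind of sample splitting, for a known constant error variance. In Corollary 1 the whole variance function is unknown, and coverage requires neither sparsity nor heteroscedasticity.

## 4 Examples

The usual variance functions have $k=1$ or $k=2$. We use the fact that two nonconstant nondecreasing functions of the same random variable have positive covariance.

(a) **Monotone variance.** If $g$ is monotone and nonconstant, then $\gamma_1\ne0$. For the log-linear form $g(x)=c\,e^{c'x}$, we have $\gamma_1=cc'\tau e^{c'^2\tau^2/2}$. Theorem 2 gives the rate $N^{-1/2}+\sqrt n/N$, so $N\gg\sqrt n$ observations suffice.

(b) **Variance increasing with the magnitude of the mean.** If $g$ is a nonconstant nondecreasing function of $|x|$, then $\gamma_1=0$ and $\gamma_2>0$. This covers the four variance functions simulated in [22]. It also covers the Poisson-like form $g(x)=c|x|$, for which $\gamma_2=c\tau\sqrt{2/\pi}$. The rate is $N^{-1/2}+n/N^{3/2}$, so $N\gg n^{2/3}$ observations suffice.

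One need not know which case applies. For every $k'\le k$, we have $\|A\|\ge|\rho|^{k'}(\sum_{j\le k'}\gamma_j^2)^{1/2}$. The proof of Theorem 2 therefore gives the rate $r_{k'}$ whenever Assumption 3 holds with $k'$.

## 5 Discussion

Identity (3) uses the Gaussian design, whereas [22] allows sub-Gaussian designs. It also needs some restriction on the error skewness. Without one, the law of $(Z,y)$ can always be explained by taking $v=0$ and calling $e$ the error.

Theorem 3 is a minimax statement, and does not say that (2) is optimal at each individual $g$. Its least favorable variance functions oscillate rapidly. The proof also gives the bound for variance functions with uniformly bounded derivatives, if the errors may be scale mixtures of normals. We have not determined the rate when normal errors and uniform smoothness are imposed together. The intermediate range $N/\log n\ll s\ll n$ also remains open.

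## 6 Proofs of main results

The four lemmas used for Theorem 3 are proved in Appendix A.

### 6.1 Proofs of Proposition 1 and Theorem 1

Write $T=\mu Z+vW$, where $W$ is standard normal and independent of $Z$. If $v>0$, then $W$ is a function of $X$. With $d=a\rho+a'v/\tau$, we have

$$\mathbb E\big[e^{aZ+a'W-(a^2+a'^2)/2}\mid T\big]=e^{dT/\tau-d^2/2}.$$

Comparing coefficients gives

$$\mathbb E[H_i(Z)H_j(W)\mid T]=\rho^i(v/\tau)^jH_{i+j}(T/\tau).$$

Since $e=vW+\varepsilon$, Assumption 2 yields

$$\begin{aligned}
A_j&=\mathbb E[(v^2W^2+g(T))H_j(Z)]=\rho^j\gamma_j,\\
B_j&=\mathbb E[(v^3W^3+3vWg(T))H_{j-1}(Z)]=3v^2\rho^{j-1}\gamma_j/\tau .
\end{aligned}$$

Proposition 1 follows because $\mu=\rho\tau$.

For Theorem 1, first suppose $b\ne0$. Let $U$ be the vector of monomials $Z^iy^j$ with $j\le3$ and $i+j\le k+2$. Hölder's inequality gives $\mathbb E\|U\|^2\le C$. By Chebyshev's inequality, with probability at least $1-\delta$,

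$$\|\mathbb P_mU-\mathbb EU\|\le\frac C{\sqrt{\delta N}}\le\frac12 .$$

The entries of $(\hat\mu,\hat A,\hat B,\mathbb P_my^2)$ are fixed polynomials in $\mathbb P_mU$ and $(\mathbb P_mZ^2)^{-1/2}$. Evaluated at $\mathbb EU$, these expressions equal $(\mu,A,B,\mathbb Ey^2)$. On the event above, each empirical quantity is therefore bounded by $C$ and lies within $C/\sqrt{\delta N}$ of its population value.

Together with (3), this gives $\|\hat\mu\hat B-3v^2\hat A\|\le C/\sqrt{\delta N}$. If $\hat A\neq0$, then

$$\left|\frac{\hat\mu\,\hat A^T\hat B}{3\|\hat A\|^2}-v^2\right|=\frac{|\hat A^T(\hat\mu\hat B-3v^2\hat A)|}{3\|\hat A\|^2}\le\frac C{\|\hat A\|\sqrt{\delta N}} .$$

We have $\tau^2=\mu^2+v^2$ and $\sigma^2=\mathbb Ey^2-\tau^2$. The errors in $\hat\mu^2$ and $\mathbb P_my^2$, and the projection in step 4, add at most $C/\sqrt{\delta N}$. This term is absorbed because $\|\hat A\|\le C$. The projection also bounds both estimators by $C$, which proves (4). If $b=0$ or $\hat A=0$, only the bound $\mathbb P_my^2\le C$ is needed for the first inequality. ∎

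### 6.2 Proofs of Theorem 2 and Corollary 1

We may assume that $N$ exceeds any fixed constant. Otherwise both claims follow from Markov's inequality for $\mathbb P_my^2$.

Apply Theorem 1 to both runs, each with failure probability $\delta/4$. If either preliminary vector has correlation $|\rho|\ge\rho_0$, the selected output satisfies $\|\hat A\|\ge\kappa\rho_0^k-C/\sqrt N$. Hence

$$|\hat\tau^2-\tau^2|+|\hat\sigma^2-\sigma^2|\le C\min\{1,\ \rho_0^{-k}N^{-1/2}\}.\tag{5}$$

For $b=b^{(1)}$, we have $\mathbb Eb=\Sigma\beta^*$. Therefore

$$\mathbb E[b^T\Sigma\beta^*]=\|\Sigma\beta^*\|^2\ge M^{-2},\qquad \operatorname{Var}(b^T\Sigma\beta^*)\le C/N,$$

and

$$\mathbb E\|b\|_\Sigma^2\le M\Big(\|\Sigma\beta^*\|^2+\frac1m\mathbb E\big[y^2\|X\|^2\big]\Big)\le C\Big(1+\frac nN\Big).$$

By the inequalities of Chebyshev and Markov, with probability at least $1-\delta/2$,

$$\rho=\frac{b^T\Sigma\beta^*}{\tau\|b\|_\Sigma}\ge c\,(1+n/N)^{-1/2}.$$

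Part (a) now follows from (5).

Part (b) follows from (a) if $n\le N$, so we may assume that $n$ is large. Under the conditions in (b) and our tuning, [22, Theorem 1] states that

$$\|b^{(2)}-\beta^*\|\le C\sqrt{s\log n/N}\tag{6}$$

with probability at least $1-Cn^{-c}$. When $N\ge Cs\log n$, this implies $\|b^{(2)}-\beta^*\|_\Sigma\le\tau/2$, and hence $\rho\ge1/2$. Applying (5) proves (b).

For the corollary, condition on the first half of the sample. The variable $(y-X^T\hat\beta)^2$ has mean $\mathcal L+\sigma^2$ and variance at most $C(1+\mathcal L)^2$. Thus, with probability at least $1-\delta/2$,

$$|\hat{\mathcal L}-\mathcal L|\le|\hat\sigma^2-\sigma^2|+\frac{C(1+\mathcal L)}{\sqrt{\delta N}} .$$

For $N\ge C/\delta$, the coefficient of $\mathcal L$ on the right is at most $1/2$. Rearranging and applying Theorem 1 to both runs gives (a). Part (b) follows from Theorem 2(b), inequality (6), and the fact that $\|\hat A\|\ge c$ with probability tending to one. ∎

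### 6.3 Proof of Theorem 3

In this section and in the appendix, constants depend only on $k$, and $X$ denotes the $N\times n$ design matrix.

We first prove the parametric bound. Take $\Sigma=I$, $g(x)=2+\sin x$, and $\beta^*=(1,0,\dots,0)^T$. Multiplying $\beta^*$ by $1+t$ changes $\tau^2$ by order $t$. Multiplying $g$ by $1+t$ changes $\sigma^2$ by order $t$. For small $t$, all these models have $\gamma_1\ge1/2$, and the Kullback–Leibler divergence per observation is at most $Ct^2$. With $t=c/\sqrt N$, the two-point method gives an error of order $N^{-1/2}$ with probability at least $2/5$.

This proves the sparse claim, and the theorem for $n\le C_0N$ with any fixed $C_0$. From now on $n>C_0N$, where $C_0$ will be chosen large.

#### 6.3.1 Step 1: two noise laws

We temporarily let the variance $V$ be random given $T$. The first lemma moves an amount $t$ of variance from the noise to the signal, without changing the Hermite components of orders $0,\dots,k-1$ of the response law.

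**Lemma 1.** *There are $t_0,\eta,c,C>0$ with the following property. For $t\in(0,t_0]$ and $h\in\{0,1\}$, there is a conditional density $\pi_h(V\mid T)$ on $[2-ht,3-ht]$ that is jointly continuous, takes values in $[1/2,3/2]$, and satisfies (a) and (b) below.*

*Let $Q_h(y\mid z)$ be the density of $y$ when*

$$T\sim N(z,ht),\qquad V\sim\pi_h(\cdot\mid T),\qquad y\sim N(T,V),$$

*and put $\bar Q(y\mid z)=\int_2^3\varphi_\nu(y-z)\,d\nu$.*

*(a) We have $Q_h\ge\bar Q/2$ and $Q_1-Q_0=(z-\partial_z)^kD$, where $\int D(y\mid z)\,dy=0$ and*

$$|\partial_z^jQ_h|+t^{-1}|\partial_z^jD|\le C(1+|z|+|y|)^C\,\bar Q,\qquad 0\le j\le k .$$

*(b) The mean variance $\bar g_h(T)=\int V\pi_h(V\mid T)\,dV$ satisfies $|\mathbb E[\bar g_h(\tau Z)H_k(Z)]|\ge\eta/2$ whenever $|\tau^2-1|\le c$. Here $Z\sim N(0,1)$.*

For independent standard normal inputs, $Q_0$ and $Q_1$ produce the same output law. The next lemma controls the effect of correlation between the inputs.

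**Lemma 2.** *Let $z\sim N(0,I_N+\Delta)$ with $\|\Delta\|\le1/2$. Given $z$, draw $y_i\sim Q_h(\cdot\mid z_i)$ independently, and let $\mathsf Q_h$ be the law of $(y_1,\dots,y_N)$. Then*

$$\mathrm{TV}(\mathsf Q_0,\mathsf Q_1)^2\le Ct^2\sum_{i=1}^N\Big(|\Delta_{ii}|+\sum_{j=1}^N\Delta_{ij}^2\Big)^k .$$

#### 6.3.2 Step 2: a prior on the covariance and the regression vector

Put $\alpha_l=l/(2k^2)$ for $1\le l\le k$, so that $\sum_l\alpha_l\le1/2$. Let $\Lambda=\operatorname{diag}(\alpha_l)$. For $\Theta=(\theta_1,\dots,\theta_k)\in\mathbb R^{n\times k}$, define

$$\Sigma_\Theta=(I_n+\Theta\Lambda\Theta^T)^{-1}.$$

Draw $\Theta$ from the density proportional to

$$\det(\Sigma_\Theta)^{N/2}\exp(-n\|\Theta\|_F^2/2),$$

and then draw the rows of $X$ from $N(0,\Sigma_\Theta)$. Write $K=XX^T/n$ and $\Gamma=\Theta^T\Theta$.

**Lemma 3.** *Suppose $N\le n/2$.*

*(a) Given $X$, the vectors $X\theta_l$ are independent, with laws $N(0,K(I+\alpha_lK)^{-1})$.*

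*(b) We have $\mathbb E\|K-I\|^{2k}\le C(N/n)^k$ and $\mathbb E|K_{ii}-1|^k\le Cn^{-k/2}$.*

*(c) We have $\|\mathbb E\Gamma-I\|\le CN/n$ and $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le C/n$.*

Let $\omega_l=(1+\alpha_l)/k$, and define

$$\psi(x)=\sum_l\frac{\omega_lx}{1+\alpha_lx},\qquad R(x)=\frac{(1-x)^k}{\prod_l(1+\alpha_lx)} .$$

The function $\psi$ is increasing and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi(1)=1$. Partial fractions in the variable $1/x$ give constants $d_l$ such that

$$\sum_l\frac{d_lx}{1+\alpha_lx}=1-R(x).\tag{7}$$

For a small constant $c_0>0$, set

$$t=c_0\min\{1,N^{-1/2}(n/N)^{k/2}\},\qquad \beta_h=\sum_l\sqrt{\omega_l+htd_l}\ \theta_l .$$

Under hypothesis $h$, let $T=X\beta_h$, and independently for each $i$ draw $V_i\sim\pi_h(\cdot\mid T_i)$ and $y_i\sim N(T_i,V_i)$. Denote the resulting law of $(X,y)$ by $\mathsf P_h$.

The law of $X$ is the same under both hypotheses. By Lemma 3(a) and (7),

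$$T\mid X\sim N\big(0,\ \psi(K)+htI-htR(K)\big).$$

Work on the event $\|K-I\|\le1/2$, and put $\Delta=\psi(K)-I$. Monotonicity and concavity give $\|\Delta\|\le1/2$. Taylor's formula gives

$$|\Delta_{ii}|+\sum_j\Delta_{ij}^2\le C\big(|K_{ii}-1|+\|K-I\|^2\big).$$

The covariance matrices $\psi(K)+tI$ and $\psi(K)+tI-tR(K)$ have eigenvalues in $[1/2,3]$. By the Gaussian divergence formula and Pinsker's inequality, deleting $tR(K)$ changes the law of $T$ in total variation by at most

$$Ct\|R(K)\|_F\le Ct\sqrt N\,\|K-I\|^k .$$

After this deletion, the conditional law of $y$ under hypothesis $h$ is exactly $\mathsf Q_h$. Lemmas 2 and 3(b) now give

$$\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le C\Big(\frac Nn\Big)^k+Ct\sqrt N\Big(\frac Nn+\frac1{\sqrt n}\Big)^{k/2}.\tag{8}$$

If $N\ge\sqrt n$, the last term is at most $Cc_0$ by the definition of $t$. If $N<\sqrt n$, the same bound follows from $t\le c_0$. For small $c_0$ and large $C_0$, the right side of (8) is at most $1/20$.

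#### 6.3.3 Conclusion of proof

We next remove the randomness of the variances.

**Lemma 4.** *For fixed $N,n,t,h$, there are measurable functions $g_{h,j}:\mathbb R\to[1,3]$ with the following properties as $j\to\infty$.*

*(a) The law of $(X,y)$ obtained by setting $V_i=g_{h,j}(T_i)$ converges to $\mathsf P_h$ in total variation.*

*(b) We have $\mathbb E[(g_{h,j}-\bar g_h)(\tau Z)H_k(Z)]\to0$, uniformly over $\tau\in[1/2,2]$.*

Fix $j$ large. The two mixtures now have conditionally normal errors and are within $1/10$ in total variation. Moreover, $|\gamma_k|\ge\eta/4$ whenever $|\tau^2-1|\le c$.

It remains to separate the signal strengths $\tau_h^2=\beta_h^T\Sigma_\Theta\beta_h$. Let $x_h=(\sqrt{\omega_l+htd_l})_{l\le k}$. Since $\Sigma_\Theta\Theta=\Theta(I+\Lambda\Gamma)^{-1}$,

$$\tau_h^2=x_h^T\,\Gamma(I+\Lambda\Gamma)^{-1}x_h .$$

At $\Gamma=I$, this equals $1+ht$ by (7). Let $\bar\tau_h^2$ be its value at $\Gamma=\mathbb E\Gamma$. Since $\|x_1x_1^T-x_0x_0^T\|\le Ct$, Lemma 3(c) gives

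$$\bar\tau_0^2=1+O(N/n),\qquad \bar\tau_1^2-\bar\tau_0^2=t\,(1+O(N/n))\ge t/2 .$$

With prior probability at least $19/20$, we have $\|\Gamma-\mathbb E\Gamma\|\le C/\sqrt n$. Also $t\sqrt n\ge c_0\sqrt{C_0}$. Choose $C_0$ large after fixing $c_0$. On this event,

$$|\tau_h^2-\bar\tau_h^2|\le t/8,\qquad |\tau_h^2-1|\le c,\qquad \max_l\|\theta_l\|^2\le2 .$$

Hence $I/2\preceq\Sigma_\Theta\preceq I$, and Assumptions 1–3 hold with $\kappa_0=\min\{\eta/4,1/2\}$.

Given an estimator $\tilde\tau^2$, compare it with the midpoint of $\bar\tau_0^2$ and $\bar\tau_1^2$. The two error probabilities of this test sum to at least $9/10$. Under one of the mixtures, therefore, $|\tilde\tau^2-\bar\tau_h^2|\ge t/4$ with probability at least $9/20$. Removing the exceptional prior event leaves a model in the class for which

$$\mathbb P\big(|\tilde\tau^2-\tau^2|\ge t/8\big)\ge2/5 .$$

Since $t\ge c\,r_k(N,n)$, the claim for $\tau^2$ follows.

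Finally, an estimator $\tilde\sigma^2$ gives the estimator $N^{-1}\sum_iy_i^2-\tilde\sigma^2$ of $\tau^2$. The average is within $C/\sqrt N$ of $\tau^2+\sigma^2$ with probability at least $14/15$. If $t/16\ge C/\sqrt N$, it follows that $\tilde\sigma^2$ errs by at least $t/16$ with probability at least $1/3$ under some model in the class. Otherwise $r_k\le C/\sqrt N$, and the parametric bound suffices. ∎

## A Proofs of the lemmas

### A.1 Proof of Lemma 1

Put $\lambda_h=1+ht$, $\lambda=\lambda_1$, and $E_c(a,u)=\exp\{-(u+ca)^2/4\}$. Call a polynomial in $(a,u)$ *$\lambda$-symmetric* if it is a polynomial in $a+\lambda u$ and $u^2$.

**Polynomials.** We construct $\lambda_h$-symmetric polynomials $P_h$, with bounded degrees and coefficients, such that $P_1-P_0$ has coefficients $O(t)$. The functions $f_h=P_hE_{1/\lambda_h}$ will satisfy

$$\partial_a^j(f_1-f_0)(0,u)=0\quad(j<k,\ u\in\mathbb R),\qquad \partial_a^kf_h(0,0)=-k!+O(t).\tag{A.1}$$

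Consider polynomials $S_0,S_1$ of degree at most $k$ that have the parity of $k$, with $S_0(0)=0$. The map $(S_0,S_1)\mapsto S_0'+S_1$ is a bijection onto the polynomials of degree at most $k$, as one sees by separating even and odd parts. Consequently, for small $t$, the equation

$$\frac{S_0(x+t)-S_0(x)}t+S_1(x+t)=(x-1)^k$$

has a solution that depends smoothly on $t$, including at $t=0$. Comparing coefficients of $x^{k-1}$ at $t=0$ shows that the leading coefficient of $S_0$ is $-1+O(t)$. Define

$$p_h(a,u)=u^k\,(S_0+htS_1)\Big(\frac{a+\lambda_hu}u\Big).$$

This is a homogeneous $\lambda_h$-symmetric polynomial of degree $k$, and $p_1-p_0=ta^k$.

Let $L(x)=\sum_{j<k}(x^2/4)^j/j!$ and $G(x)=L(x)e^{-x^2/4}$, so that $G(x)=1+O(x^{2k})$ at zero. Set

$$P_0=p_0\,L(u+a),\qquad P_1=p_1\,L(u+a/\lambda)+q .$$

The first condition in (A.1) holds if, as power series,

$$q\equiv p_0\,\frac{G(u+a)-G(u+a/\lambda)}{E_{1/\lambda}(a,u)}\pmod{a^k}.\tag{A.2}$$

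We have

$$E_1/E_{1/\lambda}=\exp\big\{-[2au(1-\lambda^{-1})+a^2(1-\lambda^{-2})]/4\big\}.$$

Hence the right side of (A.2), reduced modulo $a^k$, is a polynomial of bounded degree with coefficients $O(t)$. Since $G(x)=1+O(x^{2k})$, all of its monomials have total degree at least $2k$.

For each degree $d\ge2k$, the polynomials

$$(a+\lambda u)^{d-2j}\big\{(a+\lambda u)^2-\lambda^2u^2\big\}^j,\qquad 0\le j<k,$$

are $\lambda$-symmetric. Their lowest-order terms in $a$ are $2^j\lambda^{d-j}a^ju^{d-j}$. Solving a triangular system in each degree gives a $\lambda$-symmetric $q$ that satisfies (A.2), has coefficients $O(t)$, and has no terms of degree below $2k$. Both conditions in (A.1) follow.

**Conditional densities.** By symmetry, we can write the finite sum

$$f_h(a,u)=\sum_jF_{h,j}(a+\lambda_hu)\,u^{2j},$$

where each $F_{h,j}$ is a linear combination of derivatives of $\varphi_{2\lambda_h^2}$. Let $w_{h,j}$ be the same combination of derivatives of $\varphi_{2\lambda_h^2-\lambda_h}$. Then $F_{h,j}=w_{h,j}*\varphi_{\lambda_h}$. The functions $w_{h,j}$ and their derivatives of each fixed order are uniformly bounded.

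Fix a smooth $\chi$ with compact support in $(2,3)$ such that $\int\chi=0$ and $\int\nu\chi(\nu)\,d\nu=1$. Given $T$, let $\nu=V+ht$ have density

$$1+\eta\sum_jw_{h,j}(T)\,(-2\partial_\nu)^j\chi(\nu),\qquad 2\le\nu\le3 .$$

This integrates to one, and it lies in $[1/2,3/2]$ for a small constant $\eta$. It defines $\pi_h$. Since $N(0,ht)*N(0,\nu-ht)=N(0,\nu)$, we obtain $Q_h\ge\bar Q/2$.

Integration by parts gives $\bar g_h=5/2-ht+\eta w_{h,0}$. Therefore

$$\mathbb E[\bar g_h(\tau Z)H_k(Z)]=\eta\tau^k\,\mathbb E\,w_{h,0}^{(k)}(\tau Z).$$

At $\tau^2=\lambda_h$, the last expectation is $F_{h,0}^{(k)}(0)=\partial_a^kf_h(0,0)$. It is Lipschitz in $\tau$, so (A.1) proves part (b).

**Derivative bounds.** Let $z\sim N(0,1)$ and $y\sim Q_h(\cdot\mid z)$. We use the identities

$$\mathbb E_{T\sim N(a,\lambda_h)}[e^{uT}w(T)]=e^{au+\lambda_hu^2/2}(w*\varphi_{\lambda_h})(a+\lambda_hu),$$

$$\int e^{\nu u^2/2}(-2\partial_\nu)^j\chi\,d\nu=u^{2j}\int e^{\nu u^2/2}\chi\,d\nu .$$

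They give

$$\mathbb E\,e^{az+uy}=\int_2^3m_\nu(a,u)\{1+\eta\chi(\nu)f_h(a,u)\}\,d\nu,\qquad m_\nu=e^{a^2/2+au+(1+\nu)u^2/2}.\tag{A.3}$$

Here $m_\nu$ is the Laplace transform of the Gaussian density $\varphi_1(z)\varphi_\nu(y-z)$. Denote its covariance matrix by $\Omega_\nu$.

Say that a function *has size $\epsilon$* if it is an average of functions $PE_c$, where $c\in[0,1]$ and $P$ is a polynomial of degree at most $C$ with coefficients at most $C\epsilon$ in absolute value. Each $f_h$ has size $1$. The difference

$$f_1-f_0=(P_1-P_0)E_{1/\lambda}-\int_{1/\lambda}^1P_0\,\partial_cE_c\,dc$$

has size $t$. By (A.1) and Taylor's formula, $f_1-f_0=a^kJ$, where

$$J(a,u)=\int_0^1\frac{(1-\zeta)^{k-1}}{(k-1)!}\,\big[\partial_a^k(f_1-f_0)\big](\zeta a,u)\,d\zeta .$$

The function $J$ also has size $t$, because $E_c(\zeta a,u)=E_{c\zeta}(a,u)$.

For $c\in[0,1]$ and $\nu\in[2,3]$,

$$(c,1)\,\Omega_\nu^{-1}(c,1)^T=c^2+(1-c)^2/\nu\le1 .$$

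Thus $m_\nu E_c$ is the Laplace transform of a centered Gaussian density whose covariance $\Omega_\nu-\frac12(c,1)^T(c,1)$ lies between $\Omega_\nu/2$ and $\Omega_\nu$. That density is at most $2\varphi_1(z)\varphi_\nu(y-z)$.

Multiplying a transform by $P(a,u)$ applies $P(-\partial_z,-\partial_y)$ to the density. Hence, if $f$ has size $\epsilon$, the inverse transform of $m_\nu f$ and its first $k$ derivatives in $z$ are bounded by

$$C\epsilon\,(1+|z|+|y|)^C\,\varphi_1(z)\varphi_\nu(y-z).$$

Define $\varphi_1(z)D(y\mid z)$ as the inverse transform of $\eta\int\chi(\nu)m_\nu J\,d\nu$. Integrating the last bound in $\nu$, dividing by $\varphi_1(z)$, and using the product rule gives the stated bounds for $D$ and $Q_h$.

Finally, (A.3) implies

$$\varphi_1(Q_1-Q_0)=(-\partial_z)^k(\varphi_1D)=\varphi_1\,(z-\partial_z)^kD .$$

The transform of $\varphi_1D$ vanishes at $u=0$ because $\int\chi=0$. Hence $\int D(y\mid z)\,dy=0$. ∎

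### A.2 Proof of Lemma 2

For $\zeta\in[0,1]$, put $Q_\zeta=(1-\zeta)Q_0+\zeta Q_1$ and $p_\zeta(y)=\mathbb E_z\prod_jQ_\zeta(y_j\mid z_j)$. Define

$$\partial_i^*=z_i-\partial_{z_i},\qquad \nabla_i=\sum_j\Delta_{ij}\partial_{z_j},\qquad \Phi_i=D(y_i\mid z_i)\prod_{j\ne i}Q_\zeta(y_j\mid z_j).$$

By Lemma 1, $\partial_\zeta p_\zeta=\sum_i\mathbb E_z(\partial_i^*)^k\Phi_i$.

Gaussian integration by parts gives $\mathbb E_z\partial_i^*F=\mathbb E_z\nabla_iF$ for smooth $F$ whose derivatives have polynomial growth. Also $\nabla_i\partial_i^*=\partial_i^*\nabla_i+\Delta_{ii}$. Consequently,

$$\mathbb E_z(\partial_i^*)^rF=\mathbb E_z(\partial_i^*)^{r-1}\nabla_iF+(r-1)\Delta_{ii}\,\mathbb E_z(\partial_i^*)^{r-2}F .$$

By induction, there are constants $c_{k,p}$ such that

$$\partial_\zeta p_\zeta=\sum_i\sum_{0\le p\le k/2}c_{k,p}\,\Delta_{ii}^p\,\mathbb E_z\nabla_i^{k-2p}\Phi_i .$$

For a tuple $J=(j_1,\dots,j_r)$ in $\{1,\dots,N\}^r$, write

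$$\Delta_{iJ}=\prod_{l=1}^r\Delta_{ij_l},\qquad Y_{iJ}=\frac{\partial_{z_{j_1}}\cdots\partial_{z_{j_r}}\Phi_i}{\prod_jQ_\zeta(y_j\mid z_j)} .$$

Taking expectations under the joint law of $(z,y)$ at parameter $\zeta$, we obtain

$$\int|\partial_\zeta p_\zeta|\,dy\le\mathbb E|S|,\qquad S=\sum_i\sum_p\sum_{|J|=k-2p}c_{k,p}\,\Delta_{ii}^p\,\Delta_{iJ}\,Y_{iJ}.$$

The variable $Y_{iJ}$ is a product with one factor for each distinct index in $\{i\}\cup J$. The factor at $i$ has the form $\partial_z^rD/Q_\zeta$ with $r\ge0$. Every other factor has the form $\partial_z^rQ_\zeta/Q_\zeta$ with $r\ge1$.

Given $z$, factors at different indices are independent. Each has conditional mean zero, because $\int D\,dy=0$ and $\int Q_\zeta\,dy=1$. It follows that terms of $S$ with different index sets $\{i\}\cup J$ are orthogonal.

At most $C$ terms share an index set, since each set has at most $k+1$ elements. Moreover, $\mathbb EY_{iJ}^2\le Ct^2$ by Lemma 1(a) and Hölder's inequality. Therefore

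$$\mathbb ES^2\le Ct^2\sum_i\sum_p\Delta_{ii}^{2p}\Big(\sum_j\Delta_{ij}^2\Big)^{k-2p}\le Ct^2\sum_i\Big(|\Delta_{ii}|+\sum_j\Delta_{ij}^2\Big)^k .$$

The lemma follows from $2\,\mathrm{TV}(\mathsf Q_0,\mathsf Q_1)\le\int_0^1\!\int|\partial_\zeta p_\zeta|\,dy\,d\zeta$. ∎

### A.3 Proof of Lemma 3

(a) The determinant in the prior cancels the one in the likelihood of $X$. The joint density is proportional to

$$\exp\Big\{-\tfrac12\|X\|_F^2-\tfrac12\sum_l\theta_l^T(nI+\alpha_lX^TX)\theta_l\Big\}.$$

Given $X$, the $\theta_l$ are therefore independent centered Gaussian vectors. The covariance of $X\theta_l$ is $X(nI+\alpha_lX^TX)^{-1}X^T=K(I+\alpha_lK)^{-1}$.

(b) Given $\Theta$, write $X=G\Sigma_\Theta^{1/2}$ with $G$ a standard Gaussian matrix. Then

$$K=GG^T/n-G(I-\Sigma_\Theta)G^T/n .$$

By [20, Theorem 4.6.1], $\|GG^T/n-I\|\le C\max\{\epsilon,\epsilon^2\}$ with probability at least $1-2e^{-x^2}$, where $\epsilon=(\sqrt N+x)/\sqrt n$. The diagonal entries of $GG^T/n$ have the law of $\chi^2_n/n$.

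The matrix $I-\Sigma_\Theta$ lies between zero and a projection of rank $k$. The second term in $K$ thus has norm stochastically bounded by $\chi^2_{Nk}/n$, and diagonal entries stochastically bounded by $\chi^2_k/n$. Both moment bounds follow.

(c) The prior density is proportional to $e^{-\mathcal V}$, where

$$\mathcal V(\Theta)=\frac n2\|\Theta\|_F^2+\frac N2\log\det(I_k+Y^TY),\qquad Y=\Theta\Lambda^{1/2}.$$

Its gradient in $\theta_j$ is $n\theta_j+N\alpha_j\Sigma_\Theta\theta_j$. Integration by parts gives

$$n\,\mathbb E\Gamma_{lj}+N\alpha_j\,\mathbb E[\theta_l^T\Sigma_\Theta\theta_j]=n\,1_{\{l=j\}} .$$

Since $\theta_l^T\Sigma_\Theta\theta_l\le1/\alpha_l$, this proves the bound on $\mathbb E\Gamma$.

Put $F=I_k+Y^TY$. The second derivative of $\log\det F$ in a direction $\dot Y$ equals

$$2\operatorname{tr}(F^{-1}\dot Y^T\dot Y)-\big\|F^{-1/2}(Y^T\dot Y+\dot Y^TY)F^{-1/2}\big\|_F^2 .$$

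This is at least $-4\|\dot Y\|_F^2$, because $\|YF^{-1/2}\|\le1$ and $\|F^{-1/2}\|\le1$. As $\alpha_l\le1/2$, we get $\nabla^2\mathcal V\succeq(n-N)I\succeq(n/2)I$.

The Brascamp–Lieb inequality [3] now gives $\operatorname{Var}f\le(2/n)\,\mathbb E\|\nabla f\|_F^2$ for smooth $f$. Taking $f=\Gamma_{lj}$ and using $\mathbb E\|\theta_l\|^2\le C$ proves the variance bound. ∎

### A.4 Proof of Lemma 4

Let $q_h(x,\cdot)$ be the quantile function of $\pi_h(\cdot\mid x)$. It is continuous on $\mathbb R\times[0,1]$, because the density is jointly continuous and bounded below on its support. Define

$$g_{h,j}(x)=q_h(x,\ jx-\lfloor jx\rfloor).$$

For bounded continuous $F$, Riemann sums over intervals of length $1/j$ show that

$$F(x,g_{h,j}(x))\longrightarrow\int F(x,V)\,\pi_h(V\mid x)\,dV\tag{A.4}$$

when both sides are integrated against a continuous function of compact support. The left side is uniformly bounded, so the convergence also holds against every function in $L^1(\mathbb R)$, uniformly on compact subsets of $L^1(\mathbb R)$.

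Take $F(x,V)=V$ for $V\in[1,3]$. The functions $H_k(x/\tau)\varphi_{\tau^2}(x)$ with $\tau\in[1/2,2]$ form a compact subset of $L^1(\mathbb R)$, which proves (b).

Products of one-dimensional integrable functions span a dense subspace of $L^1(\mathbb R^N)$. Hence (A.4) extends to products over $N$ coordinates. Almost surely $K$ is nonsingular, so $T$ has a density $p(T\mid X)$. Taking $F(x,V)=\varphi_V(y_i-x)$ in coordinate $i$ shows that

$$\int\prod_i\varphi_{g_{h,j}(T_i)}(y_i-T_i)\,p(T\mid X)\,dT$$

converges, for each $y$, to the conditional density of $y$ under $\mathsf P_h$. Scheffé's lemma gives convergence in total variation given $X$. Dominated convergence over $X$ proves (a). ∎
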